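# TWO LAYERS, HOW MANY SOLVES? TIGHT BOUNDS FOR RESUMMING LINEARIZED TEST-TIME TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One triangular WY solve evaluates token-by-token training of the output layer of a fast-weight network. No compact counterpart is known for the first layer, even with a linear activation. We determine how many such solves are needed. We study the *linear response* of a two-layer linear network over a block of $b$ tokens. It is first order in the entrance residual, retains every order in the step sizes, and is exact when the output layer is frozen. We count causal linear-attention passes and WY solves whose token-side matrix is shared across output channels.

Let $\beta,\alpha\le1/2$ be the effective constant step sizes of the first and second layer, $n$ the output width, and $L=\log(1/\varepsilon)$. For $n$ and $L$ above a universal constant and $L\le b\beta/8$, the worst-case number of calls needed to obtain the within-block predictions to accuracy $\varepsilon$ is

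$$\Theta\Big(\min\Big\{n,\ L\log\frac{b\beta}{L}+\sqrt{L\,b\min(\alpha,\beta)}\Big\}\Big).$$

Learning the first layer alone thus costs a logarithm of the block size, with sharp asymptotic constant $2/\pi^2$ for wide outputs. Learning both layers costs a square root. The lower bounds use keys of dimension at most three and also hold for the linear response of SwiGLU networks. The upper bounds require the linear activation, and extend to the true recurrence with an explicit remainder when the residual is small.

## 1 INTRODUCTION

A test-time training (TTT) layer keeps its memory in the weights of a small network and updates them by gradient descent on each token (Sun et al., 2024). For a one-layer network this update is the delta rule, and a whole block of updates collapses into one triangular system (Yang et al., 2024). All output channels share the same triangular factor, which is what makes the form compact.

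FF-TTT (Anonymous, 2027) carries this idea to two layers. It splits the leading effect of within-block learning into interactions $\mathcal A_{11},\mathcal A_{12},\mathcal A_{21},\mathcal A_{22}$. It resums $\mathcal A_{22}$ with a WY solve and recovers $\mathcal A_{21}$ to leading order with a linear-attention pass. Its accuracy guarantee requires $b\eta$ to be small. Remark 4.2 of that paper names two cases in which no compact triangular factorization is known, both with a linear activation: the first layer with the second frozen, and the two layers together. *RQ: How many shared triangular factors does each case require when $b\eta$ is large?*

We answer this exactly up to constants for the first case, and for the linear response of the second. After diagonalizing $W_2W_2^\top$, every output channel runs its own delta rule, indexed by an eigenvalue $\lambda$. The question becomes one of approximating a one-parameter family of triangular solves by a few of its members. With $W_2$ frozen, $\lambda$ only sets the speed of learning, and geometrically spaced values suffice. When both layers learn, $\lambda$ also sets how they divide each correction. Slowly rotating keys convert that division into an oscillation frequency, and a block can distinguish about $\sqrt b$ frequencies.

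Our contributions, in the regime stated in the abstract, are:

- **A tight law.** We determine the number of calls up to a universal constant, jointly in block size, both step sizes, width and accuracy (Theorem 3.3). We find the leading constant when $W_2$ is frozen (Theorem 3.4).
- **An optimal scheme.** The bound is attained by independent WY solves whose outputs are mixed across channels (Section 4).
- **Hard sequences.** The lower bounds allow arbitrary chaining of passes and solves. They persist near zero residual for nonlinear activations, including SwiGLU (Section 5).

## 2 BACKGROUND AND RELATED WORK

### 2.1 Chunk-Parallel TTT

**Sequential update.** Let $f(k)=W_2\phi(W_1k)$ with $n$ outputs and keys $\|k_t\|\le1$. Token $t$ takes a gradient step on $\frac12\|f(k_t)-v_t\|^2$, with constant steps $\eta_1,\eta_2$ for the two layers. The columns of $R^{\rm seq}\in\mathbb R^{n\times b}$ are the residuals $f(k_t)-v_t$ just before each step. Up to the known $v_t$, they are the layer's reads at the queries $q_{t-1}=k_t$. The columns $r_t^0$ of $R^0$ are the residuals at the block-entrance weights.

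Write $K=[k_1,\dots,k_b]$ and $\Phi=\phi(W_1K)$ at the entrance, and let $\mathcal U$ keep the strict upper triangle. Set $\Gamma_K=\mathcal U(K^\top K)$ and $\Gamma_\Phi=\mathcal U(\Phi^\top\Phi)$.

**Parallel approximations.** Besides FF-TTT, the closest method is ParaTTT (Loo et al., 2026). It repeats linear-attention and delta-rule passes, converges geometrically under contraction conditions, and without damping is exact after $b$ refinements. DeltaTTT (Li et al., 2026) obtains exact parallel forms by giving each layer its own loss. We are not aware of earlier lower bounds on the number of shared solves for the joint loss.

### 2.2 Matrix Equations and Parametric Approximation

Solving a Sylvester equation through shifted triangular systems goes back to Bartels & Stewart (1972). Zolotarev numbers bound the numerical rank of its solution by a product of two logarithms (Beckermann & Townsend, 2017). Clouâtre et al. (2023) give decay bounds for non-normal coefficients, including Volterra operators. Maday et al. (2002) use geometrically spaced samples for symmetric one-parameter problems. Our logarithmic law and its constant belong to this tradition.

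The main new ingredient is the square-root law, which concerns a pencil of two causally masked Gram matrices. Its lower bound is related in spirit to the slow width decay of wave problems (Greif & Urban, 2019). The energy inequality we use is standard for the delta rule (Cesa-Bianchi et al., 1996; Hassibi et al., 1996).

## 3 THE COST OF RESUMMATION

### 3.1 The Linear Response

Until Section 5.3, $\phi=\mathrm{id}$. Define

$$M=\eta_1W_2W_2^\top,\qquad P=\eta_2W_1^\top W_1 .$$

An *instance* consists of entrance weights, step sizes and $b$ tokens with $\|M\|_{\rm op}\le\beta$ and $\|P\|_{\rm op}\le\alpha$. Throughout, $0<\beta\le\frac12$ and $0\le\alpha\le\frac12$. Input and hidden dimensions are unrestricted.

To first order in $R^0$, the weights seen by token $t$ have moved by $-\eta_1W_2^\top\sum_{i<t}r_ik_i^\top$ and $-\eta_2\sum_{i<t}r_i(W_1k_i)^\top$. The residuals therefore solve

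$$R\,(I+\eta_2\Gamma_\Phi)+MR\,\Gamma_K=R^0. \tag{1}$$

We call $R$ the *linear response*. It resums to all orders the parts of the four interactions that are linear in the residual. If $\eta_2=0$, nothing has been dropped and $R=R^{\rm seq}$.

**Proposition 3.1 (Exact resummation).** *Let $\Pi_\lambda$ be the spectral projections of $M$, and let $T(\mu)=I+\eta_2\Gamma_\Phi+\mu\Gamma_K$. Then $R=\sum_\lambda\Pi_\lambda R^0\,T(\lambda)^{-1}$.*

This follows by multiplying (1) by $\Pi_\lambda$. For $\mu\ge0$, $T(\mu)$ is the ordinary WY factor of the keys $(P+\mu I)^{1/2}k_t$. An exact triangular form thus exists, but it may use $n$ different factors.

### 3.2 Calls and Accuracy

**Definition 3.2.** A *call* multiplies a matrix with $b$ columns on the right by $\Gamma_K$, $\Gamma_\Phi$ or $(I+\mu\Gamma_K+\nu\Gamma_\Phi)^{-1}$, for real $\mu,\nu$. A *$p$-call scheme* builds $\widehat R$ from $R^0$ using $p$ calls, together with any number of sums and left multiplications. A *$p$-term factorization* is $\widehat R=\sum_{j\le p}B_jR^0Y_j$ with arbitrary matrices $B_j,Y_j$. In both models, all coefficients may depend on the whole instance.

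The first model allows chained calls, and a call may batch any number of rows. The second allows arbitrary token-side matrices. The linear response of FF-TTT is the two-call scheme $(R^0-MR^0\Gamma_K)(I+\eta_2\Gamma_\Phi)^{-1}$.

**Norms.** Let $G_\lambda=K^\top(P+\lambda I)K$. For row vectors, define the dual pair

$$\|r\|_{+,\lambda}^2=r(I+G_\lambda)r^*,\qquad \|\rho\|_{-,\lambda}^2=\rho(I+G_\lambda)^{-1}\rho^* .$$

For a matrix, $\|\cdot\|_\pm^2$ sums these over the rows in an eigenbasis of $M$, each at its own eigenvalue. Let $w=(\Delta W_1/\sqrt{\eta_1},\Delta W_2/\sqrt{\eta_2})$ be the scaled weight displacement, and let $J_t$ be the entrance Jacobian of $f(k_t)$ in $w$. Then

$$\|R\|_+^2=\|R\|_F^2+\Big\|\sum_tJ_t^\top r_t\Big\|^2,\qquad E^2:=\|R^0\|_-^2=\min_w\Big\{\|w\|^2+\sum_t\|r_t^0+J_tw\|^2\Big\}.$$

So $\|\cdot\|_+$ measures the predictions and the endpoint together, and $E^2$ is the loss of the best offline ridge fit. We have $\frac12\|R\|_+\le E\le\|R^0\|_F$ (Appendix A.1).

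We call $\widehat R$ *$\varepsilon$-accurate* if $\|\widehat R-R\|_F\le\varepsilon E$. Let $\mathcal N$ be the least $p$ for which every instance has an $\varepsilon$-accurate $p$-call scheme. Write $L=\log(1/\varepsilon)$.

### 3.3 Main Results

**Theorem 3.3 (Tight law).** *There are universal $c,C>0$ such that, for $n\ge C$ and $C\le L\le b\beta/8$,*

$$c\Lambda\le\mathcal N\le C\Lambda,\qquad \Lambda=\min\Big\{n,\ L\log\frac{b\beta}L+\sqrt{L\,b\min(\alpha,\beta)}\Big\}.$$

**Theorem 3.4 (Frozen output layer).** *Let $\alpha=0$ and $n\ge L\log(b\beta/L)$. As $L\to\infty$ and $b\beta/L\to\infty$,*

$$\mathcal N=\Big(\frac2{\pi^2}+o(1)\Big)L\log\frac{b\beta}L .$$

Both theorems also hold with factorizations in place of call schemes. Both upper bounds hold with the error measured in the stronger norm $\|\cdot\|_+$.

## 4 RESUMMATION BY INTERPOLATION

Our scheme is

$$\widehat R=\sum_{j=1}^pf_j(M)\,R^0\,T(\mu_j)^{-1}. \tag{2}$$

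The nodes $\mu_j\ge0$ and the scalar functions $f_j$ depend only on $(b,\alpha,\beta,\varepsilon)$, and the $p$ solves are independent. The number of nodes is governed by how fast the solve grows at complex step sizes.

**Lemma 4.1 (Complex step sizes).** *For $0<\lambda\le\beta$ and $\mu=\lambda(1+\zeta)$,*

$$\|\rho T(\mu)^{-1}\|_{+,\lambda}\le8\exp\big(25\,b\,\nu\,|\zeta|^2\big)\,\|\rho\|_{-,\lambda}.$$

*This holds with $\nu=\lambda$ for all $\zeta\in\mathbb C$, and with $\nu=\alpha^2/\lambda$ for $|\zeta|\le\frac14$.*

The exponent is quadratic in $\zeta$. Hence $O(L)$ nodes cover an interval of relative length $\sqrt{L/(b\nu)}$, capped at a constant in the second case. Appendix A.3 counts the intervals.

**Proposition 4.2 (Nonlinear remainder).** *Let $\phi=\mathrm{id}$ and $\sqrt{b\eta_1\eta_2}\,E\le1/16$. Let $w_b^{\rm seq}$ be the endpoint of sequential TTT and $w_b=-\sum_tJ_t^\top r_t$ that of the linear response. Then*

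$$\big(\|R^{\rm seq}-R\|_F^2+\|w_b^{\rm seq}-w_b\|^2\big)^{1/2}\le32\sqrt{b\eta_1\eta_2}\,E^2 .$$

Under this condition, scheme (2) reproduces the true predictions and both weight endpoints to within $\varepsilon E+32\sqrt{b\eta_1\eta_2}E^2$. Neither $b\alpha$ nor $b\beta$ has to be small.

## 5 HARD SEQUENCES

Both examples have a rank-one entrance residual $R^0=a\mathbf 1^\top$ and a diagonal $M$. Only $N\le n$ entries of $a$ are nonzero. A few calls can then produce only a matrix of low rank, while the true response is far from every such matrix.

### 5.1 A Repeated Key

Take $k_t=e_1$ and $\eta_2=0$. Channel $j$ decays as $(1-\lambda_j)^{t-1}$, and we space the rates almost geometrically.

**Proposition 5.1.** *Let $3\le L\le b\beta/8$ and $N=\min\{n,\lfloor\frac{2L}{\pi^2}\log\frac{b\beta}{4L}\rfloor+1\}$. On an instance of this form, $\varepsilon$-accuracy requires $p\ge(1-2/L)N-1$ in both models.*

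### 5.2 A Slowly Rotating Key

Let $\gamma=\min(\alpha,\beta)$ and take

$$k_t=\tfrac1{\sqrt2}(1,\cos gt,\sin gt),\qquad P=\gamma e_1e_1^\top,\qquad\lambda_j\in[\gamma/2,\gamma].$$

The output layer sees only the constant coordinate, while the first layer sees all three. Each channel has a mode with damping of order $g^2/\gamma$ and a $\lambda$-dependent frequency of order $g$. We choose $g$ so that this mode has just died out when the block ends.

**Proposition 5.2.** *For universal $c,C>0$, if $n,L\ge C$ and $b\gamma\ge CL$, then on an instance of this form $\varepsilon$-accuracy requires $p\ge c\min\{n,\sqrt{Lb\gamma}\}$ in both models.*

### 5.3 Nonlinear Activations

**Proposition 5.3.** *Let $\phi$ be $C^2$ near a point $u$ with $\phi(u)\phi'(u)\ne0$, or let the network be SwiGLU. Both instances can be realized with preactivations that are constant in $t$, with the same linear response $R$ and the same $E$. For values $v_t=f(k_t)-\delta r_t^0$, sequential TTT satisfies $R^{\rm seq}=\delta R+o(\delta)$.*

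*Suppose an algorithm outputs $\delta\widehat R+o(\delta)$, where $\widehat R$ belongs to either model with $p$ below the corresponding bound above. Then its error exceeds $\varepsilon\delta E$ for all sufficiently small $\delta>0$.*

## 6 DISCUSSION

### 6.1 How Far Feature Transport Can Go

On the hard sequences the activation gates are constant, so they act as left multiplications. Repeating FF-TTT's transport and solve therefore gives a call scheme at first order in $\delta$, whatever damping, extrapolation or change of step size is added.

The same is true of the basic ParaTTT iteration with constant steps, no decay and no feature normalization. Each refinement contributes one product with $\Gamma_K$ and one solve. Its backward pass depends on the fast weights only at second order.

In the regime of Proposition 5.2, all these methods need $\Omega(\min\{n,\sqrt{Lb\gamma}\})$ rounds. For the linear activation, scheme (2) shows that this order is attainable once the square-root term dominates. Then $p$ calls reach blocks with $b\gamma\asymp p^2/L$.

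### 6.2 Where the Square Root Comes From

Acting on $W_1$ from both sides costs only a logarithm, by Theorem 3.4. The same holds for the joint linear response if $W_1^\top W_1$ is a multiple of the identity and $\alpha+\beta\le\frac12$, because $P$ can then be absorbed into $M$. The square root requires the two layers to see the keys through different metrics.

It also requires causality. Without the mask, the matrix to invert is $I+G_\mu$. For $|\mu-\lambda|\le\lambda/2$ its Hermitian part is at least $\frac12(I+G_\lambda)$, so the growth in Lemma 4.1 disappears.

## 7 CONCLUSION

For the linear response of a two-layer linear fast weight, the output layer alone needs one shared WY solve. In the worst case over large blocks with wide outputs, the first layer alone needs a number logarithmic in the block size, and the two together need a square root. Interpolation in the step size attains these rates, and no chaining of linear-attention passes and WY solves improves on their order.

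## A THEORETICAL RESULTS AND PROOFS

**Conventions.** The letters $c,C$ and the symbol $\asymp$ refer to universal positive constants. We work in an eigenbasis of $M$, so a row $\rho$ of $R^0$ with eigenvalue $\lambda$ produces the row $\rho T(\lambda)^{-1}$ of $R$. Since $T(\mu)$ is unit triangular, its inverse is a polynomial in $\mu$.

### A.1 The energy inequality

For real vectors $\kappa_t$ and complex scalars $r_t$, put $y_t=\sum_{i\le t}r_i\kappa_i$. Expanding $\|y_t\|^2$ gives

$$\operatorname{Re}\sum_{i\le t}\bar r_i\,\kappa_i^\top y_{i-1}=\frac12\Big(\|y_t\|^2-\sum_{i\le t}|r_i|^2\|\kappa_i\|^2\Big). \tag{3}$$

Take $\kappa_t=(P+\lambda I)^{1/2}k_t$, so that $\|\kappa_t\|\le1$. Define

$$D_t^2=\sum_{i\le t}|r_i|^2+\|y_t\|^2 .$$

Then $D_t$ is the $\|\cdot\|_{+,\lambda}$ norm of $r$ with its entries after $t$ set to zero. By duality, $|\sum_{i\le t}\rho_i\bar r_i|\le\|\rho\|_{-,\lambda}D_t$.

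The equation $rT(\lambda)=\rho$ reads $r_i+\kappa_i^\top y_{i-1}=\rho_i$. Multiply by $\bar r_i$, sum over $i\le t$ and apply (3). This gives $\frac12D_t^2\le\|\rho\|_{-,\lambda}D_t$, so

$$D_t\le2\|\rho\|_{-,\lambda}\qquad\text{for every }t. \tag{4}$$

Summing squares over rows yields $\|R\|_+\le2E$. The bound $E\le\|R^0\|_F$ follows from $G_\lambda\succeq0$.

### A.2 Proof of Lemma 4.1

Let $Q=P+\lambda I$ and $r=\rho T(\mu)^{-1}$, with $\kappa_t,y_t,D_t$ as above. Since

$$P+\mu I=Q+\zeta\lambda I=(1+\zeta)Q-\zeta P,$$

the recurrence can be written in two ways as

$$r_i+\psi\,\kappa_i^\top y_{i-1}=\rho_i+\xi_i^\top y_{i-1}.$$

- In the first, $\psi=1$ and $\xi_i=-\zeta\lambda Q^{-1/2}k_i$. Then $\|\xi_i\|^2\le|\zeta|^2\lambda$.
- In the second, $\psi=1+\zeta$ and $\xi_i=\zeta Q^{-1/2}Pk_i$. Then $\|\xi_i\|^2\le|\zeta|^2\alpha^2/\lambda$.

We use the second only for $|\zeta|\le\frac14$. In either case $\operatorname{Re}(1/\psi)\ge\frac45$ and $|1/\psi|\le\frac43$. Multiply by $\bar r_i/\psi$, sum, and apply (3) and Cauchy–Schwarz:

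$$\frac3{10}D_t^2\le\frac43D_t\Big(\|\rho\|_{-,\lambda}+|\zeta|\Big(\nu\sum_{i<t}D_i^2\Big)^{1/2}\Big).$$

Therefore $D_t^2\le50\|\rho\|_{-,\lambda}^2+50\nu|\zeta|^2\sum_{i<t}D_i^2$. The discrete Grönwall inequality gives $D_b^2\le50e^{50b\nu|\zeta|^2}\|\rho\|^2_{-,\lambda}$. ∎

### A.3 The upper bound in Theorem 3.3

Proposition 3.1 gives $\mathcal N\le n$. For the other bound, define

$$\theta(\lambda)=\max\Big\{\sqrt{\frac L{b\lambda}},\ \min\Big\{\frac14,\ \frac1\alpha\sqrt{\frac{L\lambda}b}\Big\}\Big\},$$

where $1/0=\infty$. By Lemma 4.1, $\|\rho T(\mu)^{-1}\|_{+,\lambda}\le8e^{25L}\|\rho\|_{-,\lambda}$ on the disc $|\mu-\lambda|\le\theta\lambda$.

*One interval.* Let $I_\lambda=[\max(0,\lambda-\theta\lambda/8),\lambda]$. Interpolate $\mu\mapsto\rho T(\mu)^{-1}$ by a polynomial at $q=\lceil15L\rceil$ distinct nodes $\mu_j\in I_\lambda$. At $z\in I_\lambda$, Hermite's formula gives the error as

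$$\frac1{2\pi i}\oint_{|\mu-\lambda|=\theta\lambda}\ \prod_{j}\frac{z-\mu_j}{\mu-\mu_j}\cdot\frac{\rho T(\mu)^{-1}}{\mu-z}\,d\mu .$$

Each factor in the product has modulus at most $1/7$, and $|\mu-z|\ge7\theta\lambda/8$. For $L\ge1$, the $\|\cdot\|_{+,\lambda}$ norm of the error is thus at most

$$\tfrac{64}7e^{25L}7^{-q}\|\rho\|_{-,\lambda}\le\varepsilon\|\rho\|_{-,\lambda}.$$

Since $z\le\lambda$, we have $\|\cdot\|_{+,z}\le\|\cdot\|_{+,\lambda}$ and $\|\cdot\|_{-,\lambda}\le\|\cdot\|_{-,z}$. The same bound therefore holds in the norms at $z$.

*Counting intervals.* Start at $\lambda=\beta$, and repeatedly move to the left endpoint of $I_\lambda$ until reaching $0$. Put $\gamma=\min(\alpha,\beta)$ and $\lambda_*=\max\{\gamma,L/b\}$. Every step falls into one of three classes.

1. If $\lambda\le\lambda_*$, the step either reaches $0$ or lowers $\sqrt\lambda$ by at least $\theta\sqrt\lambda/16\ge\sqrt{L/b}/16$. There are at most $17+16\sqrt{b\gamma/L}$ such steps.
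2. If $\lambda>\lambda_*$ and $\theta\ge\frac14$, the step multiplies $\lambda$ by at most $31/32$. There are at most $1+32\log(b\beta/L)$ such steps.
3. If $\lambda>\lambda_*$ and $\theta<\frac14$, then $0<\alpha=\gamma<\lambda$ and $\theta\ge\sqrt{L\lambda/b}/\alpha$. The step raises $\lambda^{-1/2}$ by at least $\theta/(16\sqrt\lambda)\ge\sqrt{L/b}/(16\alpha)$. Since it starts below $\alpha^{-1/2}$, there are at most $1+16\sqrt{b\gamma/L}$ such steps.

Assign each point of $[0,\beta]$ to one interval containing it. Let $f_j$ be the corresponding Lagrange basis polynomials, extended by zero. Summing squared row errors shows that (2) satisfies $\|\widehat R-R\|_+\le\varepsilon E$. It uses $O(L\log(b\beta/L)+\sqrt{Lb\gamma})$ nodes, and it belongs to both models. ∎

### A.4 The upper bound in Theorem 3.4

Here $P=0$. Eigenvalues in $[0,L/(64b)]$ are covered by one interval from A.3, with $\theta=8$ and $\lceil15L\rceil$ nodes. Fix a larger eigenvalue $\lambda\le\beta$.

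*A bounded function on a strip.* For $\operatorname{Re}x>0$, let $\mu(x)=2x/(1+x)$ and $r=\rho T(\mu(x))^{-1}$. Then $r(\mu^{-1}I+\Gamma_K)=\rho/\mu$, with $\mu^{-1}=\frac12+\frac1{2x}$. Pair this with $r^*$ and use (3) with $\kappa_t=k_t$:

$$\frac{\cos(\arg x)}{2|x|}\|r\|_{+,|x|}^2\le\frac{|1+x|}{2|x|}\|\rho\|_{-,|x|}\|r\|_{+,|x|}.$$

Changing both norms from $|x|$ to $\lambda$ costs a total factor $\max(1,\lambda/|x|)$. Also $|x+\lambda|\ge\max(|x|,\lambda)$. Define

$$H(x)=\frac{x}{(x+\lambda)(1+x)},\qquad F(\xi)=H(e^\xi)\,\rho\,T(\mu(e^\xi))^{-1}.$$

Then $F$ is analytic on $|\operatorname{Im}\xi|<\pi/2$, with $\|F(\xi)\|_{+,\lambda}\le\|\rho\|_{-,\lambda}/\cos(\operatorname{Im}\xi)$. At $\xi_0=\log\frac\lambda{2-\lambda}$, we have $\mu(e^{\xi_0})=\lambda$ and $H(e^{\xi_0})\ge\frac16$.

*Sampling.* We use Gaussian-weighted sinc interpolation, as in Schmeisser & Stenger (2007). Fix $\delta\in(0,\frac14)$, and set $y_0=\pi/2-\delta$ and $h=\pi y_0/((1+4\delta)L)$. With $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$, the residue theorem on the strip $|\operatorname{Im}\xi|\le y_0$ gives

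$$F(\xi_0)-\sum_{j\in\mathbb Z}F(jh)\,e^{-\delta L(jh-\xi_0)^2}\operatorname{sinc}\frac{\xi_0-jh}h=\frac{\sin(\pi\xi_0/h)}{2\pi i}\oint\frac{F(\xi)\,e^{-\delta L(\xi-\xi_0)^2}}{(\xi-\xi_0)\sin(\pi\xi/h)}\,d\xi .$$

On the two boundary lines, $|\sin(\pi\xi/h)|\ge\sinh((1+4\delta)L)$. Since $y_0^2<3$, the right side has norm $O_\delta(e^{-(1+\delta)L})\|\rho\|_{-,\lambda}$. Dropping the terms with $|jh-\xi_0|>\sqrt{2/\delta}$ adds $O_\delta(Le^{-2L})\|\rho\|_{-,\lambda}$. After division by $H(e^{\xi_0})$, the total is at most $\varepsilon\|\rho\|_{-,\lambda}$ for large $L$.

The result has the form (2), with nodes $\mu(e^{jh})$ that do not depend on $\lambda$. As $\lambda$ varies, $\xi_0$ ranges over an interval of length at most $\log(128b\beta/L)$. The number of nodes is therefore at most

$$\frac{1+4\delta}{\pi(\pi/2-\delta)}\,L\log\frac{b\beta}L+O_\delta(L).$$

Take the limit in the theorem, and then let $\delta\to0$. ∎

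### A.5 Proof of Proposition 4.2

Put $\bar\eta=\sqrt{\eta_1\eta_2}$. In the coordinates $w=(w^{(1)},w^{(2)})$, sequential TTT is

$$r_t=r_t^0+J_tw_{t-1}+s_t(w_{t-1}),\qquad w_t=w_{t-1}-J_t^\top r_t-\nabla s_t(w_{t-1})^\top r_t,$$

where $s_t(w)=\bar\eta\,w^{(2)}w^{(1)}k_t$ and $\nabla s_t$ is its Jacobian. We have $\|s_t(w)\|\le\bar\eta\|w\|^2/2$ and $\|\nabla s_t(w)\|_{\rm op}\le\bar\eta\|w\|$. Also $J_tJ_t^\top\preceq(\alpha+\beta)I\preceq I$.

Measure a trajectory up to time $t$ by $\max_{j\le t}(\sum_{i\le j}\|r_i\|^2+\|w_j\|^2)^{1/2}$. Let $S_t$ be this size for the sequential trajectory, with $S_0=0$. By (4), the linear response has size at most $2E$. The difference of the two trajectories solves the linear system with two sources.

- The inputs $s_i(w_{i-1})$ contribute at most $2(\sum_{i\le t}\|s_i\|^2)^{1/2}\le\bar\eta\sqrt b\,S_{t-1}^2$, by (4).
- Each state increment $\nabla s_i^\top r_i$ contributes at most its own norm, because $\|w-J^\top Jw\|^2+\|Jw\|^2\le\|w\|^2$ when $\|J\|_{\rm op}\le1$. Their total is at most $\bar\eta\sqrt b\,S_{t-1}S_t$.

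The difference thus has size at most $2\bar\eta\sqrt b\,S_{t-1}S_t$. If $S_{t-1}\le4E$, the hypothesis gives $S_t\le2E+S_t/2$, so $S_t\le4E$. By induction this holds for all $t$, and the difference is at most $32\bar\eta\sqrt b\,E^2$. ∎

### A.6 Few calls give low rank

**Lemma A.1.** *On either hard instance, a $p$-term factorization has rank at most $p$. A $p$-call scheme has rank at most $p+1$ for the repeated key and at most $3p+1$ for the rotating key.*

*Proof.* The first claim holds because $R^0$ has rank one.

For the second, identify a row with $\sum_tr_tz^{t-1}$ modulo $z^b$. On both instances, $\Gamma_K$ and $\Gamma_\Phi$ are Toeplitz. They act as multiplication by linear combinations of

$$\frac z{1-z}\qquad\text{and}\qquad\frac{z\cos g-z^2}{1-2z\cos g+z^2},$$

and only the first function occurs for the repeated key. Call $j$ therefore multiplies by a ratio $n_j/d_j$ with $d_j(0)\ne0$. Both polynomials have degree at most $D$, where $D=1$ for the repeated key and $D=3$ for the rotating key. Let

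$$V_j=\Big\{\frac{A(z)}{(1-z)\,d_1(z)\cdots d_j(z)}:\ \deg A\le Dj\Big\}.$$

The rows of $R^0$ lie in $V_0$, and $V_j$ contains both $V_{j-1}$ and $(n_j/d_j)V_{j-1}$. Sums and left multiplications take linear combinations of rows. All output rows thus lie in $V_p$, which has dimension at most $Dp+1$. ∎

Below, $R^\infty$ denotes the $N$ nonzero rows of the response when the token sequence is continued forever. Appendix A.9 gives weights realizing the stated $M$ and $P$.

### A.7 Proof of Proposition 5.1

Set $h=\pi^2/(2L)$. For $0\le j<N$, let

$$x_j=\frac{2L}be^{jh},\qquad\lambda_j=\frac{2x_j}{1+x_j},\qquad a_j=\sqrt{\lambda_j(2-\lambda_j)}.$$

Then $x_j\le\lambda_j\le\beta$. Row $j$ of $R^0$ has squared dual norm $a_j^2b/(1+\lambda_jb)\le2$, so $E^2\le2N$.

Row $j$ of $R^\infty$ is $a_j(1-\lambda_j)^{t-1}$. The Gram matrix of these rows has entries

$$\frac{2\sqrt{x_ix_j}}{x_i+x_j}=\operatorname{sech}\frac{(i-j)h}2 .$$

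By Poisson summation, the symbol of this Toeplitz matrix at $\omega\in[-\pi,\pi]$ is

$$\frac{2\pi}h\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi l)}h\ \ge\ \frac{2\pi}he^{-\pi^2/h}=\frac{4L}\pi\varepsilon^2 .$$

Every singular value of $R^\infty$ is therefore at least $\varepsilon\sqrt{4L/\pi}$. The columns after $b$ have squared Frobenius norm

$$\sum_j(1-\lambda_j)^{2b}\le\sum_{j\ge0}e^{-4L(1+jh)}\le2\varepsilon^4 .$$

For $L\ge3$, it follows that $R$ has $N$ singular values of size at least $\varepsilon\sqrt L$. By the Eckart–Young theorem, an $\varepsilon$-accurate $\widehat R$ satisfies

$$(N-\operatorname{rank}\widehat R)\,L\varepsilon^2\le2N\varepsilon^2 .$$

Lemma A.1 completes the proof. ∎

### A.8 Proof of Proposition 5.2

Let $\tau>0$ and $N$ be chosen below, and define $g$ by $\omega:=\tan(g/2)=\gamma\tau$. For $1\le j\le N$, take $a_j=\sqrt\gamma$ and $\lambda_j=\gamma\ell_j$, where $\ell_j=\frac12+\frac j{2N}$. Since $G_\lambda\succeq\frac\gamma2\mathbf 1\mathbf 1^\top$, each row of $R^0$ has squared dual norm at most $2$, for any block length. Hence $E^2\le2N$. By (4), each row of $R^\infty$ has norm at most $2\sqrt2$.

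*Step 1: the generating function.* For $\lambda=\gamma\ell$, the symbol of $T(\lambda)$ is

$$T(z)=1+\frac{\gamma(1+\ell)}2\frac z{1-z}+\frac{\gamma\ell}2\frac{z\cos g-z^2}{1-2z\cos g+z^2},$$

and the row of $R^\infty$ is $r(z)=\sqrt\gamma/((1-z)T(z))$. Substitute $z=(1-\omega\sigma)/(1+\omega\sigma)$. The two fractions become

$$\frac12\Big(\frac1{\omega\sigma}-1\Big)\qquad\text{and}\qquad\frac12\Big(\frac{(1+\omega^2)\sigma}{\omega(\sigma^2+1)}-1\Big).$$

With $\chi=4-\gamma(1+2\ell)\in[\frac52,4]$, we obtain $T=\mathcal D(\sigma)/(4\tau\sigma(\sigma^2+1))$, where

$$\mathcal D(\sigma)=\tau\chi\,\sigma(\sigma^2+1)+(1+\ell)(\sigma^2+1)+\ell(1+\gamma^2\tau^2)\sigma^2 .$$

By Parseval's identity, $r\mapsto\sqrt{\omega/\pi}\;r/(1+\omega\sigma)$ is an isometry from $\ell^2$ into $L^2(i\mathbb R)$. It maps our row to

$$F_\ell(\sigma)=2\sqrt{\frac\tau\pi}\;\frac{\sigma^2+1}{\mathcal D(\sigma)} .$$

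*Step 2: the poles.* At $\tau=0$, the polynomial $\mathcal D$ has simple roots $\pm i\Omega$, with $\Omega^2=(1+\ell)/(1+2\ell)\in[\frac23,\frac34]$. Apply the implicit function theorem on the compact set $(\ell,\gamma)\in[\frac12,1]\times[0,\frac12]$. For $\tau$ below a universal $\tau_0$, it gives a root with

$$\sigma_+=i\Omega-\tau\,\frac{\chi(1-\Omega^2)}{2(1+2\ell)}+O(\tau^2),\qquad\partial_\ell\sigma_+=i\,\partial_\ell\Omega+O(\tau).$$

The other roots are $\bar\sigma_+$ and, from the product of the roots, $\sigma_3=-(1+\ell)/(\tau\chi|\sigma_+|^2)$. Note that $\partial_\ell(\Omega^2)=-(1+2\ell)^{-2}$. After decreasing $\tau_0$, we therefore have

$$-\operatorname{Re}\sigma_+\asymp\tau,\qquad\operatorname{Im}\sigma_+\asymp1,\qquad-\sigma_3\asymp\frac1\tau,\qquad|\sigma_+(\ell)-\sigma_+(\ell')|\ge c|\ell-\ell'| .$$

For $\operatorname{Re}\varsigma<0$, let $e_\varsigma=1/(\sigma-\varsigma)$, so that $\|e_\varsigma\|^2=\pi/|\operatorname{Re}\varsigma|$. The function $F_\ell$ is a combination of $e_{\sigma_+}$, $e_{\bar\sigma_+}$ and $e_{\sigma_3}$. Its residue at $\sigma_+$ has modulus $\asymp\sqrt\tau$, so the first two components have norm $\asymp1$. The third has norm $O(1)$ because $\|F_\ell\|\le2\sqrt2$.

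*Step 3: the rows are independent.* For poles $\varsigma_i\ne\varsigma$ in the left half-plane, Cauchy's determinant formula gives

$$\operatorname{dist}^2\big(e_\varsigma,\operatorname{span}_ie_{\varsigma_i}\big)\ \ge\ \|e_\varsigma\|^2\prod_i\Big(1+\frac{4\operatorname{Re}\varsigma\operatorname{Re}\varsigma_i}{|\varsigma-\varsigma_i|^2}\Big)^{-1}.$$

Equality holds when the poles are distinct, and repetitions only decrease the right side. Take $\varsigma=\sigma_+(\ell_j)$, and let the $\varsigma_i$ be the other $3N-1$ poles. We bound the sum of the logarithms of the bracketed factors.

The poles $\sigma_+(\ell_i)$ contribute at most

$$2\sum_{l\ge1}\log\Big(1+\frac{C\tau^2N^2}{l^2}\Big)\le C'\tau N,$$

using $\sum_{l\ge1}\log(1+y^2/l^2)\le\pi y$. Each conjugate pole and each real pole contributes $O(\tau^2)$. Thus, for a universal $C_1$,

$$\operatorname{dist}^2\big(F_{\ell_j},\operatorname{span}_{i\ne j}F_{\ell_i}\big)\ge c\,e^{-C_1\tau N}.$$

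Choose $N=\min\{n,\lfloor L/(C_1\tau)\rfloor\}$, so that the right side is at least $c\varepsilon$. The reciprocals of these squared distances are the diagonal entries of the inverse Gram matrix. Its trace is therefore at most $N/(c\varepsilon)$. Consequently, at least $N/2$ squared singular values of $R^\infty$ are at least $c\varepsilon/2$.

*Step 4: truncation.* The function $e_\varsigma$ corresponds to a geometric sequence with ratio $(1+\omega\varsigma)/(1-\omega\varsigma)$. The squared modulus of this ratio is

$$1-\frac{4\omega|\operatorname{Re}\varsigma|}{|1-\omega\varsigma|^2}.$$

All three poles satisfy $\omega|\varsigma|\le C$ and $\omega|\operatorname{Re}\varsigma|\ge c\gamma\tau^2$. Each component has norm $O(1)$, so the entries of a row after position $b$ have norm at most $Ce^{-c\gamma\tau^2b}$.

Choose $\tau=\sqrt{C_2L/(b\gamma)}$, with $C_2$ large enough that this tail is at most $\varepsilon$. The hypothesis $b\gamma\ge CL$ ensures $\tau\le\tau_0$. We also obtain $N\asymp\min\{n,\sqrt{Lb\gamma}\}$, and $N\ge8$ once $n$ and $L$ exceed a universal constant.

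Suppose $\operatorname{rank}\widehat R\le N/4$. Pad $\widehat R$ with zero columns and apply Eckart–Young to $R^\infty$:

$$\|\widehat R-R\|_F\ge\sqrt{Nc\varepsilon/8}-\varepsilon\sqrt N>\varepsilon\sqrt{2N}\ge\varepsilon E .$$

The strict inequality holds once $L$ exceeds a universal constant. By Lemma A.1, accuracy requires $3p+1>N/4$, and hence $p\ge N/24$. ∎

**The lower bounds in Theorems 3.3 and 3.4.** Proposition 5.1 gives the lower bound in Theorem 3.4 directly. For $b\beta/L\ge8$, we have $\log\frac{b\beta}{4L}\ge\frac13\log\frac{b\beta}L$, so it also gives $\mathcal N\ge c\min\{n,L\log(b\beta/L)\}$.

If $b\gamma<CL$, the square-root term is $O(L)$ and this bound already suffices. Otherwise, take the larger of this bound and that of Proposition 5.2. ∎

### A.9 Proof of Proposition 5.3

In both instances the first key coordinate is a constant $k^{(1)}$. Take hidden width $n$ and $W_1=(u/k^{(1)})\mathbf 1e_1^\top$. Then every preactivation equals $u$, and

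$$J_tJ_i^\top=\eta_2\,n\,\phi(u)^2I+\eta_1\phi'(u)^2(k_i^\top k_t)\,W_2W_2^\top .$$

Choose a diagonal $W_2$ with $\eta_1\phi'(u)^2W_2W_2^\top=M$. Set $\eta_2=0$ for the repeated key and $\eta_2=\gamma/(2n\phi(u)^2)$ for the rotating key. For $\phi=\mathrm{id}$, these weights give the stated $M$ and $P$.

For SwiGLU, let both input matrices equal $W_1$, with $u=1$ and the shared step $\eta_1$. Replace $\phi(u)$ by $\mathrm{SiLU}(1)$ and $\phi'(u)^2$ by $\mathrm{SiLU}'(1)^2+\mathrm{SiLU}(1)^2$.

The linear response and $E$ depend on the network only through the products $J_tJ_i^\top$, so they are unchanged. The matrix $\Gamma_\Phi$ is still a multiple of $\mathcal U(\mathbf 1\mathbf 1^\top)$, so Lemma A.1 applies.

At $\delta=0$ all gradients vanish and the weights stay fixed. The finite recurrence is differentiable in $\delta$ there, and its derivative solves (1). Hence $R^{\rm seq}=\delta R+o(\delta)$. Finally, the strict inequality $\|\widehat R-R\|_F>\varepsilon E$ survives the $o(\delta)$ terms. ∎

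## LIMITATIONS

The upper bounds assume a linear activation and constant step sizes. When both layers learn, they reach the true recurrence only under the small-residual condition of Proposition 4.2. We do not prove a matching upper bound for nonlinear activations.

The lower bounds are worst-case statements about within-block predictions in the two models of Definition 3.2. They are not running-time bounds, and they do not concern the endpoint alone. A kernel with a separate factor for each channel counts as $n$ calls. Splitting a block into sequential pieces lies outside the call model, although the theorems then apply to each piece.

Apart from the leading constant in Theorem 3.4, the constants are not optimized. We report no experiments.
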